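\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\hT}{\widehat T}

\begin{document}

\title{A dichotomy for the multidimensional total least squares problem with linear structure constraints on the solution}
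\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which linear structures can be imposed on the solution $X$ of a multidimensional total least squares problem without destroying its solvability by eigenvalue methods. When $X$ is restricted to a linear subspace, every local minimizer is global for all data if and only if the subspace is closed under $X\mapsto XX^TX$. The problem then reduces to symmetric eigenvalue problems, also under a further constraint $CX=D$.
When $X$ has arbitrarily many block rows and columns, and each block lies in a fixed subspace $\cL$ with a rational basis, we classify the complexity completely. If $\cL\cL^T\cL\subseteq\cL$, the optimal value can be computed to any accuracy in polynomial time. For every other $\cL$, this is strongly NP-hard. In particular, total least squares is strongly NP-hard if one submatrix of $X$ must vanish, or if $X$ must be upper triangular.
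\end{abstract}

\section{Introduction}

Let $A\in\R^{q\times n}$ and $B\in\R^{q\times d}$ both be subject to errors. The multidimensional total least squares (TLS) problem asks for the smallest correction that makes $AX\approx B$ consistent. Although it is nonconvex, it is solved by one singular value decomposition (SVD) \cite{gv,vv}. Prior knowledge about $X$ leads to the TLS problem with linear equality constraints (TLSE), which we take in the form
\begin{equation}\label{tlse}
\inf_{\Delta A,\Delta B,X}\|[\Delta A\quad \Delta B]\|_F^2\quad\mbox{subject to}\quad (A+\Delta A)X=B+\Delta B,\quad CX=D,\quad X\in\cV .
\end{equation}
Here $\cV$ is a linear subspace of $\R^{n\times d}$, the constraint $CX=D$ may be absent, and the corrections are unstructured.

For $d=1$, Dowling, DeGroat and Linebarger \cite{ddl} solved the problem by a QR factorization and an SVD, and Liu et al.\ \cite{ljys} related it to a weighted TLS problem. For $d>1$ and $\cV=\R^{n\times d}$, Liu, Jia and Wei \cite{ljw} gave the solution explicitly, showed that it is a limit of weighted TLS solutions, and obtained its condition numbers. Their analysis rests on the fact that the solution is given by a singular subspace.

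When $d=1$, every linear equality constraint has the form $CX=D$. When $d>1$, most do not. Symmetry, causality, shift invariance and a zero submatrix are all outside that form. For ordinary least squares such constraints leave a convex quadratic problem, but for TLS only particular cases seem to have been settled. Beck and Ben-Tal \cite{bb} solved block circulant problems by the Fourier transform, and Bhadala \cite{bh} treated TLSE over reduced biquaternions. Baddoo et al.\ \cite{bad} impose circulant, symmetric, tridiagonal and triangular structure on dynamic mode decomposition, and consider TLS versions for circulant and for local models. Bagherpour and Mahdavi-Amiri \cite{bm} handle semidefinite solutions by changing the error measure.

The known hardness results concern other problems. Gillis and Glineur \cite{gg} put entrywise weights on the correction, Lai, Lim and Ye \cite{lly} allow a general quadratic objective on the Grassmannian, and Shu \cite{shu} treats the unbalanced Procrustes problem, whose constraint is nonlinear. Problem (\ref{tlse}) minimizes a linear function of a projector over a subvariety of the Grassmannian. Friedman, Ho\c{s}ten and Rosana \cite{fhr} count the complex critical points of such problems.

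In this paper we find the exact extent of the eigenvalue approach to (\ref{tlse}), in two senses.
\begin{itemize}
\item For an arbitrary subspace $\cV$, every local minimizer is global for all data if and only if $XX^TX\in\cV$ for all $X\in\cV$. In that case (\ref{tlse}) reduces to symmetric eigenvalue problems (Theorem \ref{thm:land}).
\item Let $\cV$ consist of the $k\times l$ block matrices whose blocks lie in a fixed subspace $\cL$ with a rational basis, where $k$ and $l$ are part of the input. If $\cL\cL^T\cL\subseteq\cL$, the infimum in (\ref{tlse}) can be computed to any accuracy in polynomial time. For every other $\cL$, computing it within additive error $1$ is NP-hard, even for polynomially bounded integer data and without $CX=D$ (Theorem \ref{thm:main}).
\end{itemize}
The second statement is the main result. It shows, for instance, that prescribing whole rows of $X$ leaves an easy problem, whereas prescribing a submatrix gives a hard one. To our knowledge, neither classification was known.

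Several ideas come from earlier work. We use the weighting method of \cite{ljys,ljw} in a quantitative form, to impose auxiliary constraints through the data. Producing a nonlinear term by perturbing a heavy penalty is the idea behind the perturbative gadgets of Hamiltonian complexity \cite{kkr,cm}. For Jordan triple systems, the absence of nonglobal local minimizers reflects the classical tightness of symmetric $R$-spaces \cite{tk}, and our third order necessary condition is of the kind used by Kuiper \cite{ku}. The exceptional role of rank one in Lemma \ref{lem:cube} is familiar from the study of real isometries of JB$^*$-triples \cite{dang,fmp}.

We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_2$ for the spectral norm, and $\cR(Y)$ and $Y^\dag$ for the range and the Moore--Penrose inverse of $Y$. All projectors are orthogonal, $P^\perp=I-P$, and $\proj(Y)=YY^\dag$. For a matrix space $\cL$, the space of $k\times l$ block matrices with blocks in $\cL$ is $\cL^{k\times l}$. The Kronecker product is $Z\otimes L=[z_{ij}L]$, and $[X;Y]$ is $X$ stacked above $Y$.

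\section{Preliminaries}

We first eliminate the corrections from (\ref{tlse}), and then collect the facts on matrix algebras that will be needed.

\subsection{The trace form of the TLSE problem}

Put $\widetilde A=[A\ \ B]$, $\widetilde C=[C\ \ D]$ and
\begin{equation}\label{PX}
P(X)=\proj([X;-I])=\begin{bmatrix}X\\-I\end{bmatrix}(I+X^TX)^{-1}\begin{bmatrix}X^T&-I\end{bmatrix}.
\end{equation}
For fixed $X$ the smallest correction is $-\widetilde AP(X)$. Hence (\ref{tlse}) is the problem of minimizing
\[
f_H(X)=\tr(HP(X)),\qquad H=\widetilde A^T\widetilde A,
\]
over the feasible set $\{X\in\cV: CX=D\}$, which we assume to be nonempty. Local minimizers always refer to $f_H$. We denote the infimum by $\tau(H)$. As in the unconstrained problem, it need not be attained. Since $f_{H+\sigma I}=f_H+\sigma d$, every symmetric $H$ arises from some data, up to an additive constant in the objective.

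A subspace $\cV$ is called
\begin{itemize}
\item \emph{cube-closed} if $XX^TX\in\cV$,
\item a \emph{Jordan triple system} if $XY^TX\in\cV$,
\item a \emph{ternary ring} if $XY^TZ\in\cV$,
\end{itemize}
for all $X,Y,Z\in\cV$. Each property implies the one before it.

\subsection{Real matrix algebras}\label{sec:alg}

The following facts are standard; see \cite{pi} for (F1) and \cite{mm} for the structure theorem behind (F2) and (F3).

\medskip\noindent
{\bf (F1)} A real matrix algebra $\cM$ containing $I$ is a direct sum $\cS\oplus\cJ$. Here $\cJ$ is a nilpotent ideal, and $\cS\ni I$ is a subalgebra isomorphic to a product of full matrix algebras over $\R$, $\mathbb C$ or the quaternions $\mathbb H$. Thus $\cS$ is spanned by a finite group $\cG$: in each factor, take the monomial matrices whose nonzero entries are among $\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k$.

\medskip\noindent
{\bf (F2)} Let $\cS\ni I$ be a matrix algebra closed under transposition. Let $\EE$ be the orthogonal projection onto $\cS$, applied blockwise to block matrices. It commutes with transposition and preserves traces and positive (semi)definiteness. Also $\EE(UZV)=U\EE(Z)V$ when the blocks of $U,V$ lie in $\cS$. The identity is a sum of minimal projectors of $\cS$. If $e,e'$ are minimal projectors, every symmetric element of $e\cS e$ is a multiple of $e$, and $e\cS e'\ne0$ implies $\rank e=\rank e'$.

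\medskip\noindent
{\bf (F3)} In suitable orthonormal bases, a ternary ring $\cL$ consists of all matrices
\[
\diag(I_{m_1}\otimes Z_1,\ldots,I_{m_r}\otimes Z_r,0),
\]
where $Z_i$ is the real representation of an arbitrary matrix of a fixed size over $\mathbb F_i\in\{\R,\mathbb C,\mathbb H\}$. This is the structure theorem applied to the algebra spanned by $\left[\begin{smallmatrix}\cL\cL^T&\cL\\ \cL^T&\cL^T\cL\end{smallmatrix}\right]$, which is closed under transposition.

\medskip
These facts hold over any real closed field. If $\cL$ has a rational basis, all objects that we choose from $\cL$ alone may therefore be taken with real algebraic entries.

\section{Local minimizers and explicit solution of the TLSE problem}

We begin with the structure of cube-closed subspaces. Call $X$ and $Y$ \emph{disjoint} if $X^TY=0$ and $XY^T=0$. Say that a subspace is of \emph{Hilbert type} if $XX^TX=c\|X\|^2X$ on it, for some constant $c>0$.

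\begin{lemma}\label{lem:cube}
A cube-closed subspace $\cV$ is the direct sum of a Jordan triple system and finitely many subspaces of Hilbert type, in such a way that elements of different summands are disjoint.
\end{lemma}

\begin{proof}
Let $\{X,Y,Z\}$ be the sum of the six products obtained from $XY^TZ$ by permuting $X,Y,Z$. By polarization, $\cV$ is closed under this product, so it contains $X(X^TX)^j$ for $X\in\cV$ and all $j$. Write the SVD of $X$ as $\sum\sigma_iE_i$, with distinct $\sigma_i>0$ and disjoint partial isometries $E_i$. Interpolation gives $E_i\in\cV$.

Let $E\in\cV$ be a nonzero partial isometry. In bases in which $E=\diag(I,0)$,
\begin{equation}\label{peirce}
\tfrac12\{E,E,Z\}=\begin{bmatrix}2Z_{11}+Z_{11}^T&Z_{12}\\Z_{21}&0\end{bmatrix}.
\end{equation}
This self-adjoint operator has eigenvalue $3$ on the symmetric part of $Z_{11}$, eigenvalue $0$ on $Z_{22}$, and eigenvalue $1$ on the rest. It preserves $\cV$, which therefore splits into eigenspaces $\cV_3(E)\oplus\cV_1(E)\oplus\cV_0(E)$.

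Call $E$ \emph{minimal} if $\cV_3(E)=\R E$. If $Z\in\cV_3(E)\setminus\R E$, the SVD of $E+tZ$ for small $t\ne0$ splits $E$ into disjoint partial isometries in $\cV$ of smaller rank. Hence each $X\in\cV$ has the form $\sum\sigma_iE_i$ with $\sigma_i>0$ and disjoint minimal $E_i$. Call a minimal $E$ \emph{isolated} if
\[
\{E,Y,Z\}=EZ^TY+YZ^TE=0\qquad\mbox{for all } Y\in\cV_0(E),\ Z\in\cV .
\]

\emph{Suppose that some $E$ is isolated.} In blocks, the condition reads $Z_{21}^TY_{22}=0$ and $Y_{22}Z_{12}^T=0$. Thus $\cV'=\R E\oplus\cV_1(E)$ is disjoint from $\cV_0(E)$, and both spaces are cube-closed.

For $X\in\cV'$ close to $E$, let $E'\in\cV'$ be the partial isometry belonging to the singular values of $X$ near $1$. It is close to $E$, so the operators (\ref{peirce}) of $E$ and $E'$ have the same eigenvalue multiplicities on $\cV'$. Therefore $X\in\cV'_3(E')\oplus\cV'_0(E')=\R E'$. The polynomial identity $XX^TX=\|X\|^2X/\rank E$ thus holds near $E$, and hence on all of $\cV'$. We split off $\cV'$ and apply induction on the dimension to $\cV_0(E)$.

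\emph{Suppose that no minimal $E$ is isolated.} We show that $\cV$ is a Jordan triple system. For $X=\sum\sigma_iE_i$ with disjoint minimal $E_i$,
\[
XZ^TX=\sum_i\sigma_i^2E_iZ^TE_i+\sum_{i<j}\sigma_i\sigma_j\{E_i,E_j,Z\}.
\]
It suffices to prove that $EZ^TE\in\cV$ for $Z\in\cV$ and minimal $E$.

The space $\cV_0(E)$ is spanned by minimal partial isometries disjoint from $E$. For one of them, say $E'$, the operator $\rho=\{E,E',\cdot\}$ is nonzero on $\cV$. Take bases with $E=\diag(I,0,0)$ and $E'=\diag(0,I,0)$. Then $\rho(Z)$ has the blocks $Z_{21}^T$ and $Z_{12}^T$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. So $\rho^3=\rho$. After replacing $E'$ by $-E'$ and adjusting the bases if necessary, there is $0\ne F\in\cV$ with $\rho(F)=F$. Its only nonzero blocks are $F_{12}=G$ and $F_{21}=G^T$. Now
\[
\tfrac12\{F,F,E\}=\diag(2GG^T,G^TG,0)\in\cV .
\]
By minimality of $E$ and $E'$, both $GG^T$ and $G^TG$ are scalar matrices. Scaling $F$ and changing both bases in the second block, we may assume $G=I$.

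Let $Z\in\cV$, and let $S$ be the skew-symmetric part of $Z_{11}$. Projecting $Z$ onto $\cV_0(E')$ and then onto $\cV_1(E)$ gives the matrix $Z'\in\cV$ below, and direct multiplication yields
\[
Z'=\begin{bmatrix}S&0&Z_{13}\\0&0&0\\Z_{31}&0&0\end{bmatrix},\quad
Z'':=\{E,F,Z'\}=\begin{bmatrix}0&0&0\\0&0&Z_{13}\\0&Z_{31}&0\end{bmatrix},\quad
\{E',F,Z''\}=\begin{bmatrix}0&0&Z_{13}\\0&0&0\\Z_{31}&0&0\end{bmatrix}.
\]
Hence $\diag(S,0,0)\in\cV$. The symmetric part of $Z_{11}$ is scalar, so $EZ^TE=\diag(Z_{11}^T,0,0)\in\cV$.
\end{proof}

Now let $\cV$ be a Jordan triple system. Let $\mathcal P_0$ be the space of symmetric matrices
\begin{equation}\label{pspace}
\begin{bmatrix}H_1&Z\\Z^T&H_2\end{bmatrix}\quad\mbox{with}\quad Z\in\cV\quad\mbox{and}\quad H_1X-XH_2\in\cV\ \mbox{ for all }X\in\cV .
\end{equation}
Let $\mathcal P$ consist of the elements of $\mathcal P_0$ that leave $\ker\widetilde C$ invariant. Let $\overline H$ be the orthogonal projection of $H$ onto $\mathcal P$, with spectral decomposition $\overline H=V\diag(\lambda_1,\ldots,\lambda_{n+d})V^T$. For a set $\alpha$ of $d$ indices, let $V_\alpha$ consist of the corresponding columns of $V$, and put
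\[
\lambda_\alpha=\sum_{i\in\alpha}\lambda_i,\qquad p_\alpha(X)=\det(V_\alpha^T[X;-I]).
\]
Call $\alpha$ \emph{admissible} if $p_\alpha(X)\ne0$ for some feasible $X$. Call a feasible $X$ \emph{generic} if $p_\alpha(X)\neq0$ for all admissible $\alpha$. Almost every feasible $X$ is generic.

\begin{theorem}\label{thm:jordan}
Let $\cV$ be a Jordan triple system. Then $\tau(H)$ is the minimum of $\lambda_\alpha$ over admissible $\alpha$, and every local minimizer of $f_H$ is global. If the minimizing $\alpha$ is unique, write $V_\alpha=[V_1;V_2]$ with $V_2\in\R^{d\times d}$. Then (\ref{tlse}) has a solution if and only if $V_2$ is nonsingular, and the only solution is $X=-V_1V_2^{-1}$.
\end{theorem}

\begin{proof}
For $Z\in\cV$ put $\Omega_Z=\left[\begin{smallmatrix}0&-Z\\Z^T&0\end{smallmatrix}\right]$. Since $XY^TZ+ZY^TX\in\cV$ for $X,Y,Z\in\cV$, taking the commutator with $\Omega_Z$ maps $\mathcal P_0$ into itself. If $X=\sum\sigma_iE_i\in\cV$, then $Z=\sum\arctan(\sigma_i)E_i\in\cV$, and $P(X)=e^{\Omega_Z}P(0)e^{-\Omega_Z}\in\mathcal P_0$. For feasible $X$ the range of $P(X)$ lies in $\ker\widetilde C$, so $P(X)\in\mathcal P$. Thus $f_H=f_{\overline H}$ on the feasible set, and the Cauchy--Binet formula gives
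\begin{equation}\label{cb}
f_H(X)=\frac{\sum_\alpha\lambda_\alpha p_\alpha(X)^2}{\sum_\alpha p_\alpha(X)^2}\ \ge\ \lambda_*:=\min_{\alpha\ {\rm admissible}}\lambda_\alpha .
\end{equation}

Partition $\overline H$ as in (\ref{pspace}). For feasible $X$ let $[Y_1(t);Y_2(t)]=e^{-t\overline H}[X;-I]$. The matrix $X(t)=-Y_1(t)Y_2(t)^{-1}$ is defined outside a discrete set of values of $t$. It satisfies $CX(t)=D$ and
\[
\dot X=Z-H_1X+XH_2-XZ^TX .
\]
The right-hand side maps $\cV$ into $\cV$. So $X(t)$ is feasible for small $t$, and by analyticity whenever it is defined. The vector $(p_\alpha(X(t)))_\alpha$ is proportional to $(e^{-t\lambda_\alpha}p_\alpha(X))_\alpha$. For generic $X$ it follows that $f_H(X(t))\to\lambda_*$ as $t\to\infty$. Hence $\tau(H)=\lambda_*$.

If the minimizing $\alpha$ is unique, then $P(X(t))\to V_\alpha V_\alpha^T$. When $V_2$ is nonsingular, $-V_1V_2^{-1}$ is therefore feasible and optimal. Conversely, by (\ref{cb}) every solution satisfies $P(X)=V_\alpha V_\alpha^T$.

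Let $X_0$ be a local minimizer, with value $\lambda_0$. The derivative of $f_H(X_0(t))$ at $t=0$ is a negative multiple of $\sum(\lambda_\alpha-\lambda_0)^2p_\alpha(X_0)^2$. So $p_\alpha(X_0)=0$ unless $\lambda_\alpha=\lambda_0$.

Suppose that $\lambda_0>\lambda_*$. Fix $\epsilon>0$ and take generic points $X_j\to X_0$. In the vector $(e^{-t(\lambda_\alpha-\lambda_0)}p_\alpha(X_j))_\alpha$, the part with $\lambda_\alpha<\lambda_0$ is nonzero. For large $j$ it has norm $\epsilon$ at some time $t_j\ge0$. At time $t_j$, the part with $\lambda_\alpha=\lambda_0$ tends to $(p_\alpha(X_0))_\alpha$, and the remaining part tends to zero. For small $\epsilon$ and large $j$, the point $X_j(t_j)$ is therefore defined, feasible and within $O(\epsilon)$ of $X_0$. By (\ref{cb}) its value is less than $\lambda_0$, which is a contradiction.
\end{proof}

\begin{remark}
No enumeration of index sets is needed. For generic $X$, the admissible sets index the bases among the rows of $V^T[X;-I]$. A minimizing $\alpha$ is found by scanning these rows in order of increasing $\lambda_i$, keeping each row that is independent of those already kept. For $\cV=\R^{n\times d}$ this selects the $d$ smallest eigenvalues of $H$ compressed to $\ker\widetilde C$, and one recovers \cite[Theorem 2.1]{ljw}.
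\end{remark}

\begin{theorem}\label{thm:land}
For a linear subspace $\cV\subseteq\R^{n\times d}$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cV$ is cube-closed.
\item[(b)] For all $A,B,C,D$, every local minimizer of (\ref{tlse}) is global.
\item[(c)] For all $A,B$, every strict local minimizer of (\ref{tlse}) without the constraint $CX=D$ is global.
\end{enumerate}
If they hold, then (\ref{tlse}) reduces to one symmetric eigenvalue problem for each summand in Lemma \ref{lem:cube}.
\end{theorem}

\begin{proof}
Assume (a), and write $X=\sum X_i$ according to Lemma \ref{lem:cube}. By disjointness,
\[
P(X)-P(0)=\sum_i(P(X_i)-P(0)).
\]
Let $\Pi_i$ be the projector onto the sum of the row spaces of the matrices in the $i$-th summand. As the problem is feasible, $CX=D$ is equivalent to $CX_i=D\Pi_i$ for all $i$. So the problem separates, and Theorem \ref{thm:jordan} deals with the Jordan summand.

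On a summand of Hilbert type, $(I+X^TX)^{-1}=I-X^TX/(1+c\|X\|^2)$. By (\ref{PX}), $f_H(X)-f_H(0)$ is the value at $t=1$ of
\[
\frac{\tr(H_{11}XX^T)-\tr(H_{22}X^TX)-2t\langle H_{12},X\rangle}{t^2+c\|X\|^2}.
\]
This is a Rayleigh quotient on the linear space of pairs $(X,t)$ with $CX=tD\Pi_i$. Its local minimizers are global, and its infimum over $t\ne0$ is its smallest eigenvalue. This proves (b) and the last assertion. Clearly (b) implies (c).

If (a) fails, choose $X_1\in\cV$ and $G\perp\cV$ with $\langle G,X_1X_1^TX_1\rangle<0$, and let $H_\epsilon=\left[\begin{smallmatrix}\epsilon I&G\\G^T&0\end{smallmatrix}\right]$. For small $X\in\cV$, (\ref{PX}) gives
\[
f_{H_\epsilon}(X)=\epsilon\|X\|^2+2\langle G,XX^TX\rangle+O(\|X\|^4).
\]
Fix $t>0$ with $f_{H_0}(tX_1)<0$. For small $\epsilon>0$ we still have $f_{H_\epsilon}(tX_1)<0$, while $X=0$ is a strict local minimizer with value $0$. So (c) fails.
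\end{proof}

\section{Relation of a block pattern to weighted TLS problems}

From now on $\cV=\cL^{k\times l}$ for a fixed nonzero subspace $\cL\subseteq\R^{a\times b}$, so that $n=ka$ and $d=lb$. In this section there is no constraint $CX=D$. We show that large weights in $H$ confine $P(X)$ to a family described by a matrix algebra. The estimates must hold for arbitrarily large $X$ and depend polynomially on the dimensions, so an asymptotic argument for fixed data would not suffice.

Let $m\ge2$ be a size parameter. All dimensions will be $O(m)$. We write $O_*(t)$ for a scalar or matrix of norm at most $m^ct$. The constant $c$ does not depend on $m$, on the point considered, or on any weight that has not yet been fixed. A quantity is \emph{small} if it is at most $m^{-c}$ for a sufficiently large constant $c$.

\subsection{Normalization of the pattern}

If the matrices in $\cL$ have a common kernel, it only adds a constant diagonal block to $P(X)$. Removing it does not affect whether $\cL$ is a ternary ring. We therefore assume that there is no common kernel.

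Apply (F1) to the algebra
\[
\cM=\{Y\in\R^{b\times b}:\cL Y\subseteq\cL\}=\cS\oplus\cJ .
\]
Let $T_0\in\cL^{r\times1}$ be obtained by stacking all products $Lg$, with $L$ in a basis of $\cL$ and $g\in\cG$. Then $T_0^TT_0$ is positive definite, and $g^TT_0^TT_0g=T_0^TT_0$ for $g\in\cG$. Put $\Theta=(T_0^TT_0)^{-1/2}$ and $T=T_0\Theta$, so that $T^TT=I$.

We now replace $\cM,\cS,\cJ,\cG$ by their images under $Y\mapsto\Theta^{-1}Y\Theta$, and set
\[
\cL_1=\cL\Theta,\qquad \cL_2=\Theta\cM .
\]
Both spaces are closed under right multiplication by $\cM$. The blocks of $T$ span $\cL_1$, so
\begin{equation}\label{mult}
\cM=\{Y:TY\in\cL_1^{r\times1}\}.
\end{equation}
The group $\cG$ is now orthogonal. Hence $\cS$ is closed under transposition and (F2) applies. A product of an element of $\cJ$ and an element of $\cM$ is nilpotent and has trace zero. Therefore
\begin{equation}\label{orth}
\cS,\ \cJ\ \mbox{and}\ \cJ^T\ \mbox{are mutually orthogonal.}
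\end{equation}

\begin{lemma}\label{lem:uv}
If $\cL$ is not a ternary ring, there are $u,v$, both in $\cL_1$ or both in $\cL_2$, with $u^Tv\notin\cM$.
\end{lemma}

\begin{proof}
Otherwise $\cL_1^T\cL_1\subseteq\cM$ and $\Theta^2\in\cM$. Then $\Theta^{-2}\in\cM$, and $\cL\cL^T\cL=\cL_1\Theta^{-2}\cL_1^T\cL_1\Theta^{-1}\subseteq\cL$.
\end{proof}

Let $\cQ_j$ be the space of matrices $[Q_1;Q_2]$ with $Q_1\in\cL_1^{k\times j}$ and $Q_2\in\cL_2^{l\times j}$. A \emph{$\cQ$-projector} is a matrix $\proj(Q)$, where $Q\in\cQ_l$ has full column rank. Every $P(X)$ with $X\in\cV$ is one, with $Q=[X;-I](I_l\otimes\Theta)$. Conversely, $Q_2=(I_l\otimes\Theta)Y$ with $Y\in\cM^{l\times l}$. An arbitrarily small shift makes $Y$ invertible, and then $-QY^{-1}$ has the preceding form. Hence
\begin{equation}\label{closure}
\tau(H)=\inf\{\tr(HP):P\mbox{ is a $\cQ$-projector}\}.
\end{equation}

\subsection{Error bounds for the weighted problem}

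Let $N\ge l$. Let $\hT\in\cQ_N$ have $I_N\otimes T$ as its first $rN$ block rows, and suppose that $\hT^T\hT\preceq2I$. Note that $\hT^T\hT\succeq I$. For a $\cQ$-projector $P$ put
\[
\Pi=I-\proj(\hT),\qquad \eta=\|\Pi P\| .
\]
Adding $\omega\Pi$ to $H$ adds $\omega\eta^2$ to the objective. This is the weighting method for the constraint $CX=D$ with $[C\ \ D]=\Pi$.

\begin{lemma}\label{lem:lin}
There is a constant $c$, depending only on $\cL$, with the following property. If $Q\in\cQ_j$ and $PQ=Q$, then $\|Q-\hT Y\|\le c\eta\|Q\|$ for some $Y\in\cM^{N\times j}$.
\end{lemma}

\begin{proof}
Write $Q=\hT Y'+\Pi Q$, where $\|\Pi Q\|\le\eta\|Q\|$. For each $b\times b$ block $Y'_{ih}$, the matrix $TY'_{ih}$ differs from an element of $\cL_1^{r\times1}$ by the corresponding part of $\Pi Q$. By (\ref{mult}), the fixed linear map $Y\mapsto TY\bmod\cL_1^{r\times1}$ has kernel $\cM$. So $\dist(Y',\cM^{N\times j})$ is at most a constant times $\|\Pi Q\|$.
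\end{proof}

If $\cJ=0$, this single weight suffices.

\begin{lemma}\label{lem:ss}
Let $\cJ=0$. For every $\cQ$-projector $P$ there is $Y\in\cS^{N\times l}$ of full column rank such that $P=\proj(\hT Y)+O_*(\eta)$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small, since otherwise any $Y$ of full rank will do. Let $P=\proj(Q)$ with $Q\in\cQ_l$. Replacing $Q$ by $Q\,\EE(Q^TQ)^{-1/2}$, we have $\EE(Q^TQ)=I$ and $\|Q\|^2=d$. Lemma \ref{lem:lin} gives $Q=\hT Y+O_*(\eta)$. Therefore
\[
I+O_*(\eta)=\EE(Y^T\hT^T\hT Y)\preceq2\EE(Y^TY)=2Y^TY .
\]
Thus $\sigma_{\min}(\hT Y)\ge1/2$, and the two projectors differ by $O_*(\eta)$.
\end{proof}

If $\cJ\ne0$, we need a second weight. Let $M_1,\ldots,M_\mu$ be an orthonormal basis of $\cM$, and put
\[
\Lambda_0=\sum_iM_iM_i^T,\qquad\Lambda=I_N\otimes\Lambda_0 .
\]
The matrix $\Lambda_0$ does not depend on the orthonormal basis. Using the bases $(gM_i)_i$ for $g\in\cG$, we see that it commutes with $\cG$, and hence with $\cS$.

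\begin{lemma}\label{lem:rad}
Let $\hT^T\hT=I$, let $P$ be a $\cQ$-projector, and put $P'=\hT^TP\hT$. There is $\theta\ge0$ such that
\begin{equation}\label{rad1}
\tr(\Lambda P')-l\mu=\theta^2+O_*(\eta^2),\qquad P'=\EE(P')+O_*(\theta+\eta).
\end{equation}
If $\theta+\eta$ is small, there are a projector $P_0\in\cS^{N\times N}$ and $W=P_0^\perp WP_0\in\cJ^{N\times N}$ such that
\begin{equation}\label{rad2}
\tr(\Lambda P_0)=l\mu,\qquad W=O_*(\theta+\eta),\qquad P'=\proj(P_0+W)+O_*(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $P=\proj(Q)$ with $Q\in\cQ_l$. In the Euclidean space $\R^{(n+d)\times b}$, consider the subspaces
\[
\mathcal U=\hT\cM^{N\times1},\qquad\mathcal N=Q\cM^{l\times1}\subseteq\cQ_1,
\]
with projectors $\mathbf P_{\mathcal U}$ and $\mathbf P_{\mathcal N}$. We have $\dim\mathcal N=l\mu$. Left multiplication by $P$ is a projector $\mathbf L$ on this space, and its range contains $\mathcal N$. So $\mathbf L-\mathbf P_{\mathcal N}$ is a projector. Define
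\[
\theta^2=\|(\mathbf L-\mathbf P_{\mathcal N})\mathbf P_{\mathcal U}\|^2=\tr(\mathbf L\mathbf P_{\mathcal U})-\tr(\mathbf P_{\mathcal N}\mathbf P_{\mathcal U}).
\]
If $\hT_j$ is the $j$-th block column of $\hT$, the matrices $\hT_jM_i$ form an orthonormal basis of $\mathcal U$. The first trace is therefore $\sum_{i,j}\|P\hT_jM_i\|^2=\tr(\Lambda P')$. By Lemma \ref{lem:lin}, each unit vector of $\mathcal N$ is within $c\eta$ of $\mathcal U$. So the second trace is $l\mu+O_*(\eta^2)$. This gives the first relation in (\ref{rad1}).

Let $Z\in\cQ_N$ have the block columns $\mathbf P_{\mathcal N}\hT_j$. Then $PZ=Z$. Since $\hT_j\in\mathcal U$, we also have $Z=P\hT+O_*(\theta)$. By Lemma \ref{lem:lin}, $Z=\hT Y+O_*(\eta)$ for some $Y\in\cM^{N\times N}$. Hence $Y=P'+O_*(\theta+\eta)$. By (\ref{orth}), the $\cJ$-component of $Y$ has norm at most $\|Y-Y^T\|=O_*(\theta+\eta)$. This gives the second relation in (\ref{rad1}).

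Now let $\theta+\eta$ be small. Since $P=\hT P'\hT^T+O_*(\eta)$, the matrix $\EE(P')$ has $d$ eigenvalues within $O_*(\theta+\eta)$ of $1$, and the others are $O_*(\theta+\eta)$. Let $P_1\in\cS^{N\times N}$ be the spectral projector for the former. Then
\[
G:=YP_1+P_1^\perp=I+O_*(\theta+\eta),\qquad ZP_1=\hT GP_1+O_*(\eta).
\]
Both $ZP_1$ and $\hT GP_1$ have rank $d$, with nonzero singular values at least $1/2$. As $PZ=Z$, the range of $ZP_1$ is that of $P$. Therefore $P'=\proj(GP_1)+O_*(\eta)$.

Factor $G=(I+U)\EE(G)$, where $U\in\cJ^{N\times N}$ and $U=O_*(\theta+\eta)$. Put
\[
P_0=\proj(\EE(G)P_1),\qquad W=P_0^\perp UP_0(I+P_0UP_0)^{-1}.
\]
Then $\cR(GP_1)=\cR((I+U)P_0)=\cR(P_0+W)$. Finally, $\tr(\Lambda P_0)$ is the trace of the projector $Y\mapsto P_0Y$ on $\cM^{N\times1}$, so it is an integer. By (\ref{rad1}) it differs from $l\mu$ by $O_*(\theta+\eta)$, and hence equals $l\mu$.
\end{proof}

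\section{Complexity of the TLSE problem}

We reduce from the maximum cut problem for unweighted graphs, which is NP-hard \cite{gjs}. A graph is first encoded in a quadratic function of a projector with blocks in $\cS$. That function is then realized by a TLS objective.

\subsection{A quadratic problem for projectors}

Let $e,e'$ be minimal projectors of $\cS$, and let $s\in\R^{b\times b}$ satisfy
\begin{equation}\label{s}
s=ese',\qquad \EE(s)=0,\qquad\|s\|=1 .
\end{equation}
Let $l\ge m$ and $N=l+m$. For $z\in\R^{m\times m}$, let $\nu(z)$ be the $N\times N$ block matrix with $z\otimes s$ in block rows $1,\ldots,m$ and block columns $m+1,\ldots,2m$, and zeros elsewhere. Put
\[
h=\diag(1,\ldots,m),\qquad K=\nu(h)+\nu(h)^T .
\]
Given a symmetric $H_1$, define for projectors $P_0\in\cS^{N\times N}$ of any rank
\begin{equation}\label{Phi}
\Phi(P_0)=\tr(KP_0KP_0)+\tr(H_1P_0).
\end{equation}
Call $P_0$ \emph{standard} if $P_0=\diag(p,I_{N-2m})\otimes I_b$, where $p\in\R^{2m\times2m}$ is a projector of rank $m$. A standard projector equals $\proj(y\otimes I_b)$ for some $y\in\R^{N\times l}$ of full column rank. Let $\Phi_{\rm all}$ and $\Phi_{\rm st}$ be the minima of $\Phi$ over all $P_0$ and over standard $P_0$, respectively.

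Consider a graph on $\{1,\ldots,m\}$. Let $z$ be the strictly upper triangular part of its adjacency matrix, and put $K'=\nu(z)+\nu(z)^T$. Let $\beta$ be the least number of edges left uncut by a bipartition. For $0<\epsilon<1$, take
\[
H_1=-K^2-\tfrac\epsilon2(KK'+K'K),\qquad\gamma_1=2\epsilon^{-2}\|K\|^2+\|z\|^2 .
\]

\begin{lemma}\label{lem:cut}
With this choice, $4\epsilon^{-2}\Phi_{\rm all}+\gamma_1$ and $4\epsilon^{-2}\Phi_{\rm st}+\gamma_1$ are both equal to $\beta+O_*(\epsilon)$.
\end{lemma}

\begin{proof}
Let $R=2P_0-I$. Expanding the square, and using $R^2=I$ and $\langle K,K'\rangle=0$, we get
\[
\Psi:=\tfrac12\|\epsilon^{-1}(KR+RK)-K'\|^2=4\epsilon^{-2}\Phi(P_0)+\gamma_1 .
\]

\emph{Upper bound.} Let $x=\diag(\pm1)$ describe a best bipartition. Define symmetric matrices $\Delta_1,\Delta_2$, supported on the cut edges, by
\[
(\Delta_1)_{ij}=\frac{j}{j^2-i^2},\qquad(\Delta_2)_{ij}=\frac{i}{j^2-i^2}\qquad\mbox{for cut edges }i<j .
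\]
They anticommute with $x$, and $\Delta_1h-h\Delta_2$ is the part of $z$ on the cut edges. For $t=1,2$, the matrix $R_t=(x+\epsilon\Delta_t)(I+\epsilon^2\Delta_t^2)^{-1/2}$ is a symmetric involution with the inertia of $x$. Thus $R=\diag(R_1,-R_2,I)\otimes I_b$ belongs to a standard projector, and
\[
\Psi=\|\epsilon^{-1}(R_1h-hR_2)-z\|^2=\beta+O_*(\epsilon).
\]

\emph{Lower bound.} Let $P_0$ be arbitrary. We may assume $\Psi\le m^2$, so that $KR+RK=O_*(\epsilon)$. Then $K^2R-RK^2=O_*(\epsilon)$, and applying $\EE$ gives
\[
\EE(K^2)R-R\,\EE(K^2)=O_*(\epsilon).
\]
By (F2), $\EE(K^2)$ is block diagonal. For $i\le m$, it has $i^2e/\rank e$ in position $i$ and $i^2e'/\rank e'$ in position $m+i$. Moreover, either the two ranks are equal or $e'\cS e=0$. It follows that
\begin{equation}\label{offdiag}
eR_{ij}e,\qquad e'R_{m+i,m+j}e',\qquad e'R_{m+i,j}e\qquad\mbox{are } O_*(\epsilon)\mbox{ for distinct } i,j\le m .
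\end{equation}
By (F2) again, $eR_{ii}e=x_ie$ and $e'R_{m+i,m+i}e'=-y_ie'$ for some $x_i,y_i\in[-1,1]$. Multiplying block $(i,m+i)$ of $KR+RK$ by $e$ on the left and $e'$ on the right gives $i(x_i-y_i)s$. So $y_i=x_i+O_*(\epsilon)$.

Since $s=ese'$, relation (\ref{offdiag}) yields
\begin{align*}
\tr(\nu(z)R\nu(z)^TR)&=\sum z_{ij}z_{i'j'}\tr(sR_{m+j,m+j'}s^TR_{i'i})=-\sum z_{ij}x_ix_j+O_*(\epsilon),\\
\tr(\nu(z)R\nu(z)R)&=\sum z_{ij}z_{i'j'}\tr(sR_{m+j,i'}sR_{m+j',i})=O_*(\epsilon).
\end{align*}
In the second line, the terms not covered by (\ref{offdiag}) have $i'=j$ and $j'=i$, and then $z_{ij}z_{ji}=0$.

The matrix $KR+RK$ is fixed by the isometric involution $Z\mapsto RZR$. Keeping only the component that this involution negates, we obtain
\[
\Psi\ge\tfrac18\|K'-RK'R\|^2=\tfrac14\big(\|K'\|^2-\tr(K'RK'R)\big)=\tfrac12\sum z_{ij}(1+x_ix_j)+O_*(\epsilon).
\]
The last sum is affine in each $x_i$, so its minimum over $[-1,1]^m$ is attained at a sign vector. Hence $\Psi\ge\beta-O_*(\epsilon)$.
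\end{proof}

\subsection{Realization by a TLS problem}

\begin{lemma}\label{lem:sim}
Suppose that $\cL$ is not a ternary ring. There are $e,e',s$ satisfying (\ref{s}) and an integer $c_0\ge1$, depending only on $\cL$, such that the following holds with $l=c_0m$ and $N=l+m$. For each constant $c_1$ and each symmetric $H_1$ with $\|H_1\|\le m^{c_1}$, there are $k=O(m)$, a symmetric $H=O_*(1)$ and a number $\gamma$ with
\begin{equation}\label{sim}
\Phi_{\rm all}-m^{-c_1}\le\tau(H)-\gamma\le\Phi_{\rm st}+m^{-c_1}.
\end{equation}
If $\cL$ has a rational basis, then $H$ and $\gamma$ can be computed from $H_1$ in polynomial time to any inverse polynomial accuracy.
\end{lemma}

\begin{proof}
The constants in $O_*$ may now depend on $c_1$. We use repeatedly that $K$ is orthogonal to $\cS^{N\times N}$.

\medskip\noindent
\emph{Case 1: $\cJ=0$.} Take $u,v$ from Lemma \ref{lem:uv}. Since $I$ is a sum of minimal projectors, we may replace $u,v$ by multiples of $ue,ve'$, for suitable minimal $e,e'$, so that $s=u^Tv-\EE(u^Tv)$ satisfies (\ref{s}). Put
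\[
c_0=1+4|\cG|,\qquad\Gamma=I_N\otimes\sum_{g\in\cG}g^T(u^Tu+v^Tv)g,\qquad E=\diag(0_{2m},I_{N-2m})\otimes I_b .
\]
The matrix $\Gamma$ is positive semidefinite and commutes with $\cS^{N\times N}$.

We build a matrix $F$ with $N$ block columns. For each $i\le m$ it has the following $c_0$ block rows:
\begin{itemize}
\item one row with $\sqrt i\,u$ in position $i$ and $\sqrt i\,v$ in position $m+i$;
\item for each of these two positions and each $g\in\cG$, a row whose only block is $\sqrt m\,ug$ and a row whose only block is $\sqrt m\,vg$. For $g=I$, we use the factor $\sqrt{m-i}$ instead of $\sqrt m$ for $u$ in position $i$ and for $v$ in position $m+i$.
\end{itemize}
Then $F$ has $l$ block rows, and
\[
F^TF=K+K_0+m(\Gamma-E\Gamma)\qquad\mbox{for some }K_0\in\cS^{N\times N}.
\]
Let $k=rN+l$. For small $\delta>0$, let $\hT\in\cQ_N$ be $[I_N\otimes T;\sqrt\delta F;0]$ if $u,v\in\cL_1$, and $[I_N\otimes T;0;\sqrt\delta F]$ if $u,v\in\cL_2$. In both cases $\hT^T\hT=I+\delta F^TF\preceq2I$.

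Let $Y\in\cS^{N\times l}$ have full column rank, and let $P_0=\proj(Y)$. Then
\begin{equation}\label{first}
\hT^\dag\proj(\hT Y)\hT^{\dag T}=Y(Y^T\hT^T\hT Y)^{-1}Y^T=P_0-\delta P_0F^TFP_0+O_*(\delta^2).
\end{equation}
The error bound is uniform in $Y$, because the middle expression depends only on $\cR(Y)$. Put $\rho=m\|K\|\,\|\Gamma\|$, $\gamma=-\rho\tr E$ and
\[
H'=\hT^{\dag T}\Big(H_1-\delta^{-1}K-\tfrac m2(K\Gamma+\Gamma K)-\rho E\Big)\hT^\dag .
\]
We have $\tr(KP_0)=\tr(KP_0K_0P_0)=0$, $P_0\Gamma=\Gamma P_0$ and $KE=EK=0$. So (\ref{first}) gives
\[
\tr(H'\proj(\hT Y))-\gamma=\Phi(P_0)+\Big[\rho\tr(EP_0^\perp)-m\tr(KP_0^\perp E\Gamma P_0^\perp)\Big]+O_*(\delta).
\]
The bracket is nonnegative by the choice of $\rho$. It vanishes for standard $P_0$, since then $EP_0^\perp=0$.

Fix $\delta$ as a negative power of $m$ such that the error term is at most $m^{-c_1}/2$ in absolute value. Then $H'=O_*(1)$. Let $H=H'+\omega\Pi$. The $\cQ$-projectors $\proj(\hT(y\otimes I_b))$ have $\eta=0$, and by (\ref{closure}) they give the upper bound in (\ref{sim}). For any $\cQ$-projector $P$, Lemma \ref{lem:ss} gives
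\[
\tr(HP)-\gamma\ge\Phi_{\rm all}-\tfrac12m^{-c_1}-O_*(\eta)+\omega\eta^2\ge\Phi_{\rm all}-\tfrac12m^{-c_1}-O_*(\omega^{-1}).
\]
The lower bound follows when $\omega$ is a sufficiently large power of $m$.

\medskip\noindent
\emph{Case 2: $\cJ\ne0$.} Consider on $\cJ$ the quadratic form
\[
\chi(U)=\tr\big(\Lambda_0(UU^T-U^TU)\big)=\sum_j\|U^TM_j\|^2-\sum_i\|UM_i\|^2 .
\]
Since $UM_i\in\cM$, the last sum equals $\sum_{i,j}\langle M_i,U^TM_j\rangle^2$. Therefore
\[
\chi(U)=\sum_j\dist(U^TM_j,\cM)^2 .
\]
If $\chi(U)=0$, then $U^T=U^TI\in\cM$, and $U=0$ by (\ref{orth}). So $\chi$ is positive definite.

Let $\kappa>0$ be the smallest eigenvalue of $\chi$, with eigenspace $\cJ_1$. The isometries $U\mapsto gUg'$, for $g,g'\in\cG$, preserve $\cJ$ and $\chi$. Hence $\cS\cJ_1\cS\subseteq\cJ_1$, and we can choose $s\in\cJ_1$ satisfying (\ref{s}). We extend $\chi$ to block matrices by summing over the blocks.

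Take $c_0=1$, $k=rN$ and $\hT=[I_N\otimes T;0]$. Write $\nu=\nu(h)\in\cJ_1^{N\times N}$, and put
\[
H=\hT\big(2\kappa^{-1}\omega^2\Lambda+2\omega K+2\nu^T\nu+H_1\big)\hT^T+\omega^6\Pi,\qquad\gamma=2\kappa^{-1}\omega^2l\mu .
\]
We first evaluate the objective at $P=\hT\proj(P_0+W)\hT^T$. Here $P_0\in\cS^{N\times N}$ is a projector with $\tr(\Lambda P_0)=l\mu$, and $W=P_0^\perp WP_0\in\cJ^{N\times N}$ is $O_*(\omega^{-1})$. We have
\[
\proj(P_0+W)=P_0+W+W^T+WW^T-W^TW+O_*(\omega^{-3}).
\]
Since $\Lambda$ commutes with $P_0$, $\tr(\Lambda W)=0$. By (\ref{orth}), $\langle K,W\rangle=\langle P_0^\perp\nu P_0,W\rangle$. Since $\nu P_0\nu P_0$ is nilpotent,
\[
\tr(KP_0KP_0)=2\tr(\nu^TP_0\nu P_0)=2\tr(\nu^T\nu P_0)-2\|P_0^\perp\nu P_0\|^2 .
\]
Together these give
\begin{equation}\label{second}
\tr(HP)-\gamma=\Phi(P_0)+2\|\omega W+P_0^\perp\nu P_0\|^2+2\omega^2\big(\kappa^{-1}\chi(W)-\|W\|^2\big)+O_*(\omega^{-1}).
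\end{equation}
The two middle terms are nonnegative. Both vanish for $W=-\omega^{-1}P_0^\perp\nu P_0\in\cJ_1^{N\times N}$.

If $P_0=\proj(y\otimes I_b)$ is standard, then $\tr(\Lambda P_0)=l\mu$, and $P=\proj(\hT(I+W)(y\otimes I_b))$ is a $\cQ$-projector. Hence $\tau(H)-\gamma\le\Phi_{\rm st}+O_*(\omega^{-1})$.

For the lower bound, it suffices to consider $\cQ$-projectors $P$ with $\tr(HP)-\gamma\le\Phi_{\rm all}=O_*(1)$. By (\ref{rad1}) and $\tr(K\EE(P'))=0$,
\[
\omega^2\theta^2+\omega^6\eta^2=O_*(1+\omega\theta+\omega\eta+\omega^2\eta^2).
\]
If $\omega$ exceeds a suitable power of $m$, this forces $\theta=O_*(\omega^{-1})$ and $\eta=O_*(\omega^{-3})$, and (\ref{rad2}) applies. Replace $P$ by $\hT\proj(P_0+W)\hT^T$. This removes the nonnegative term $\omega^6\eta^2$ and changes the rest of the objective by $O_*(\omega^2\eta)=O_*(\omega^{-1})$. By (\ref{second}), the original $P$ therefore satisfies $\tr(HP)-\gamma\ge\Phi_{\rm all}-O_*(\omega^{-1})$. Taking for $\omega$ a sufficiently large power of $m$ proves (\ref{sim}).

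\medskip
In both cases $H$ and $\gamma$ are given by explicit formulae in $H_1$, fixed matrices with algebraic entries, and rational numbers of $O(\log m)$ bits and their square roots. The only matrix inverted is $\hT^T\hT$, which lies between $I$ and $2I$. This proves the last assertion.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\cL\subseteq\R^{a\times b}$ be a fixed subspace with a rational basis. Consider (\ref{tlse}) with $\cV=\cL^{k\times l}$, where the input consists of $k$, $l$ and rational data.
\begin{enumerate}
\item[(a)] If $\cL$ is a ternary ring, the problem splits into a bounded number of symmetric eigenvalue problems. Its infimum can be computed within any $\varepsilon>0$ in time polynomial in the input size and $\log(1/\varepsilon)$.
\item[(b)] If $\cL$ is not a ternary ring, it is NP-hard to compute the infimum within additive error $1$. This holds without the constraint $CX=D$, and for integer matrices $A,B$ whose entries are bounded by a polynomial in $k+l$.
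\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (F3), after orthogonal changes of bases we have $X=\diag(I_{m_1}\otimes X_1,\ldots,I_{m_r}\otimes X_r,0)$, where $X_i$ represents an arbitrary matrix over $\mathbb F_i$. Up to a permutation, $P(X)$ is block diagonal, with $m_i$ copies of each $P(X_i)$ and one constant block. Thus
\[
f_H(X)={\rm const}+\sum_i\tr(H^{(i)}P(X_i)).
\]
The constraint $\widetilde CP(X)=0$ says that each $\cR(P(X_i))$ lies in a given subspace $\mathcal W_i$.

The projector $P(X_i)$ commutes with scalar multiplication by the imaginary units of $\mathbb F_i$. We may therefore average $H^{(i)}$ over the finite group that they generate, and replace $\mathcal W_i$ by its largest $\mathbb F_i$-subspace. Let $d_i=\rank P(X_i)$. The feasible ranges are exactly the $\mathbb F_i$-subspaces of $\mathcal W_i$, of real dimension $d_i$, whose bases have a nonsingular lower block. There is at least one, so they are dense among all $\mathbb F_i$-subspaces of $\mathcal W_i$ of that dimension.

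By Ky Fan's minimum principle, the $i$-th infimum is the sum of the $d_i$ smallest eigenvalues of $H^{(i)}$ compressed to $\mathcal W_i$. All this requires only linear algebra over a fixed number field and the approximation of eigenvalues, which take polynomial time.

(b) Given a graph on $m$ vertices, take $s$, $l$ and $N$ from Lemma \ref{lem:sim}. Fix $\epsilon$ as a negative power of $m$ such that the errors in Lemma \ref{lem:cut} are at most $1/10$. Choose a constant $c_1$ with $\|H_1\|\le m^{c_1}$ and $4\epsilon^{-2}m^{-c_1}\le1/10$. Lemma \ref{lem:sim} then gives $H$ and $\gamma$ with
\begin{equation}\label{final}
|4\epsilon^{-2}(\tau(H)-\gamma)+\gamma_1-\beta|\le1/5 .
\end{equation}
If a common kernel of $\cL$ was removed, we pad $H$ with zeros and return to the original basis.

Choose an integer $\sigma=O_*(1)$ with $\sigma\ge\|H\|+1$. Let $\widetilde A$ be an integer matrix whose entries are within $1$ of those of $t(H+\sigma I)^{1/2}$. Since $\|P(X)\|^2=d$ for all $X$,
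\[
t^{-2}\tau(\widetilde A^T\widetilde A)=\tau(H)+\sigma d+O_*(t^{-1}).
\]
Take for $t$ a sufficiently large power of $m$. Then $\widetilde A$ has polynomially bounded entries and is computable in polynomial time. By (\ref{final}), any number within $1$ of $\tau(\widetilde A^T\widetilde A)$ determines the integer $\beta$, and hence the size of a maximum cut.
\end{proof}

\begin{remark}
The two classifications agree. If $X=\left[\begin{smallmatrix}L_2&L_3\\L_1&0\end{smallmatrix}\right]$, the $(2,2)$ block of $XX^TX$ is $L_1L_2^TL_3$. So $\cL$ is a ternary ring if and only if $\cL^{2\times2}$ is cube-closed. By Theorem \ref{thm:land}, case (b) occurs exactly when some instance with $k=l=2$ has a nonglobal local minimizer. To decide the case, it suffices to test the products $L_1L_2^TL_3$ of basis elements.
\end{remark}

\begin{corollary}\label{cor:tri}
The TLS problem is NP-hard, in the sense of Theorem \ref{thm:main}(b), under each of the following constraints:
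(i) a given submatrix of $X$ is zero; (ii) $X$ is square and upper triangular.
\end{corollary}

\begin{proof}
The upper triangular $2\times2$ matrices do not form a ternary ring, since they contain $I$ and are not closed under transposition. For this $\cL$, permuting rows and columns turns $\cL^{k\times l}$ into the space of matrices $\left[\begin{smallmatrix}X_{11}&X_{12}\\0&X_{22}\end{smallmatrix}\right]$ with $k\times l$ blocks. This proves (i).

For (ii), let $n=d=2(k+l)$, and split the indices into consecutive groups of sizes $k,l,k,l$. Keep the rows in the first and third groups and the columns in the second and fourth. As $X$ runs over the upper triangular matrices, the kept submatrix runs over the space in (i). Let $X'$ be $X$ with all other entries set to zero, and pad a hard instance $H$ of (i) with zeros accordingly.

Let $E_1,E_2$ be the coordinate projectors of $\R^{n+d}$ belonging to the discarded rows and columns of $X$, respectively. Put $\eta^2=\|E_1P(X)\|^2+\|E_2P(X)^\perp\|^2$. The range of $P(X')$ is the orthogonal sum of $\cR(E_2)$ and
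\[
\{v-E_1v:\ v\in\cR(P(X)),\ E_2v=0\}.
\]
For $\eta\le1/2$, each of its unit vectors is therefore within $3\eta$ of $\cR(P(X))$. The two ranges have equal dimension, so $\|P(X)-P(X')\|_2\le3\eta$. This bound is trivial for $\eta>1/2$.

With $H''=H+\omega(E_1-E_2)$ we obtain
\[
f_{H''}(X)+\omega\tr E_2=f_H(X)+\omega\eta^2\ge f_H(X')-O_*(\omega^{-1}),
\]
and $\eta=0$ when $X=X'$. Thus the two infima differ by $\omega\tr E_2+O_*(\omega^{-1})$. We take for $\omega$ a large power of $m$ and round as before.
\end{proof}

\section{Examples}

We illustrate the results on some common structures.

\medskip
{\it Example 1.} The symmetric matrices form a Jordan triple system. Without $CX=D$, the space $\mathcal P$ consists of the matrices in (\ref{pspace}) with $Z=Z^T$ and $H_1+H_2\in\R I$. Hence $\overline H=\frac12M+\frac1{2n}\|\widetilde A\|^2I$, where
\[
M=\begin{bmatrix}A^TA-B^TB&A^TB+B^TA\\A^TB+B^TA&B^TB-A^TA\end{bmatrix}.
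\]
The matrix $M$ anticommutes with $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. If it is nonsingular, it therefore has $n$ negative eigenvalues, and their eigenvectors $[V_1;V_2]$ satisfy $V_1^TV_2=V_2^TV_1$. If $V_2$ is also nonsingular, the unique symmetric TLS solution is $X=-V_1V_2^{-1}$. The optimal value is $\frac12\|\widetilde A\|^2-\frac14\sum_i|\lambda_i(M)|$.

\medskip
{\it Example 2.} Let $\cV\subseteq\R^{4\times2}$ represent the complex columns $(x_1,x_2)^T$ with $x_2$ real. It is of Hilbert type. It is not a Jordan triple system, because $xy^*x=-\mathbf ix$ for $x=(1,1)^T$ and $y=(\mathbf i,0)^T$. So both kinds of summand in Lemma \ref{lem:cube} are needed.

\medskip
{\it Example 3.} Table \ref{tab} applies Theorem \ref{thm:main} to several block patterns. The last column gives a product $L_1L_2^TL_3$ outside $\cL$, where $e_{ij}$ denotes a matrix unit.

\begin{table}[!htb]
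\centering
\caption{Complexity of TLS for some block patterns}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Blocks of $X$&Complexity&Product outside $\cL$\\\hline
complex numbers or quaternions&polynomial&none\\
diagonal or circulant matrices&polynomial&none\\
matrices commuting with given permutations&polynomial&none\\
$2\times2$ Toeplitz matrices&NP-hard&$e_{12}e_{12}^TI=e_{11}$\\
$2\times2$ symmetric matrices&NP-hard&$e_{11}(e_{12}+e_{21})e_{22}=e_{12}$\\
dual numbers $xI+ye_{12}$&NP-hard&$Ie_{12}^TI=e_{21}$\\
pure quaternions&NP-hard&$\mathbf i\,\bar{\mathbf j}\,\mathbf k=1$\\
multiples of $\diag(1,2)$&NP-hard&$\diag(1,8)$\\\hline
\end{tabular}
\end{table}

The first two rows agree with the decoupling found for related structures in \cite{bb,bad,bh}. The last row shows how sharp the boundary is. The constraint $X=\diag(Z,Z)$ gives an eigenvalue problem, whereas $X=\diag(Z,2Z)$ gives a strongly NP-hard one.

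\section{Conclusion}

We have determined how far the explicit solution of the multidimensional TLSE problem extends to linear structures on $X$. Every local minimizer is global for all data exactly when the structure is closed under $X\mapsto XX^TX$, and the problem then reduces to symmetric eigenvalue problems. Among fixed rational block patterns, the ternary rings give polynomial-time problems and all others give strongly NP-hard ones. Unless ${\rm P}={\rm NP}$, no polynomial-time analogue of the QR-SVD method computes the optimal value for any further pattern.

The hardness result concerns additive approximation of the infimum in the worst case, with both $k$ and $l$ growing. We have not addressed approximation within a constant factor, a fixed number of right-hand sides, or inhomogeneous constraints other than $CX=D$.

\end{document}
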